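# Counting the labelings that composed examples make separable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcázar, Dai, and Watanabe [BDW01] train a soft margin support vector machine by separating "composed examples", the averages of $k$ equally labeled examples. We ask how many labelings of $m$ points in $\mathbb R^n$ can become separable in this way. For fixed $n$ and all $k\le m/2$, we show that the maximum is of order $(m/k)^n\sum_{r<k}\binom mr$. This extends Cover's bound, which is the case $k=1$, and it saves a factor $k^n$ over the bound obtained by counting misclassifications. We also determine the order of the minimum number of nonseparable labelings, and its leading constant when $1\ll m-2k\ll\sqrt m$.

## 1. Preliminaries: Composed Examples and the Counting Problem

Let $\boldsymbol x_1,\dots,\boldsymbol x_m$ be examples in $\mathbb R^n$, not necessarily distinct, and let $y\in\{1,-1\}^m$ be a labeling. Fix an integer $k$ with $1\le k\le m/2$. A *composed example* is the average of $k$ examples with distinct indices and a common label, and it carries that label. Using the reduced convex hulls of [BB00], Balcázar, Dai, and Watanabe [BDW01] restate the soft margin problem with parameter $1/k$ as the maximal margin problem for composed examples.

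We call $y$ *$k$-separable* if the convex hulls of the positive and the negative composed examples are disjoint. (A class with fewer than $k$ members has an empty hull.) For any other labeling the soft margin problem returns the zero weight vector.

Composition is meant to remove the effect of outliers, but it also separates labelings that carry no information. To measure this effect we study

$$S(m,k)\ \stackrel{\rm def}{=}\ \max_{\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^n}\ \#\{\,y: y\text{ is $k$-separable}\,\}.$$

The 1-separable labelings are the linearly separable ones. Cover's theorem [Cov65] states that $S(m,1)=2\sum_{j\le n}\binom{m-1}{j}$.

We fix some notation. The dimension $n\ge1$ is a constant, and $\delta=n+1$. Constants in $O$, $\Omega$, and $\Theta$ depend on $n$ only. We put $\boldsymbol a_i=(\boldsymbol x_i,1)\in\mathbb R^\delta$, and for an affine function $f$ we write $f_i=f(\boldsymbol x_i)$. The positive and negative parts of a number $u$ are $u^+,u^-\ge0$. Hamming distance is denoted by $\mathrm{dist}$, and $B(m,k)=\sum_{r<k}\binom mr$.

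Separability is decided by two standard problems; see [BB00, BE01].

**Max Overlap (Q1)**

$$\text{max. }\ \sum_i s_i\qquad\text{s.t. }\ \sum_i s_iy_i\boldsymbol a_i=0,\quad 0\le s_i\le1 .$$

**Min Hinge Loss (Q2)**

$$\text{min. }\ \sum_i(1-y_if_i)^+\qquad\text{w.r.t. affine functions } f .$$

**Lemma 1.1.** The two problems have the same value $L(y)$, and $y$ is $k$-separable if and only if $L(y)<2k$.

**Proof.** The first claim is linear programming duality. The hull of the composed examples of a class consists of the convex combinations of that class with all coefficients at most $1/k$. By the last coordinate of its equation, a feasible $s$ in (Q1) puts equal mass on the two classes. So the hulls meet exactly when some feasible $s$ has total mass $2k$. A feasible $s$ of larger mass can be scaled down. □

The condition $L(y)<2k$ survives a small perturbation of the examples. Hence, in proving upper bounds on $S(m,k)$, we assume that the examples are in general position.

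The usual way to bound $S(m,k)$ is to count misclassifications. Let $\mathrm{err}(\lambda)$ be the distance from $y$ to the labeling $\mathrm{sign}(f_i-\lambda)$. For $0\le c\le 1$,

$$\int_{-c}^{c}\mathrm{err}(\lambda)\,d\lambda\ =\ \sum_i\min\{2c,\ (c-y_if_i)^+\}.\tag{1}$$

Taking $c=1$, we see that a $k$-separable labeling is within distance $k-1$ of a 1-separable one. Cover's theorem then gives

$$S(m,k)=O\big(m^nB(m,k)\big).\tag{2}$$

The polynomial factor cannot be avoided by any argument that sees only the number of misclassifications, including the sharp Vapnik–Chervonenkis bounds of [Tal94]. Already for $m$ distinct points on a line, the Robinson–Schensted correspondence shows that at least $(m-2k+3)\binom m{k-1}$ labelings are within distance $k-1$ of a monotone one. Our first result shows that composed examples behave differently.

**Theorem 1.2.** For all $1\le k\le m/2$,

$$S(m,k)=\Theta\big((m/k)^n\,B(m,k)\big).$$

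In particular, suppose that $k$ is a fixed fraction of $m$ and the labels are fair coin flips. Then the probability that *some* affine function has hinge loss below $2k$ is at most a constant times the probability that *one fixed* classifier makes fewer than $k$ errors. No assumption on the examples or on the norm of the function is needed.

When $k$ is close to $m/2$, the informative quantity is the complementary ratio $\rho(m,k)=1-S(m,k)/2^m$. It is the smallest possible fraction of nonseparable labelings.

**Theorem 1.3.** Let $t=m-2k$.

(a) If $t<n$, then $\rho(m,k)=0$.

(b) If $t\ge n$, then $\rho(m,k)=\Theta\big(\min\{1,\,t/\sqrt m\}^{\delta}\big)$.

(c) If $t\to\infty$ and $t/\sqrt m\to0$, then

$$\rho(m,k)=\frac{1+o(1)}{\delta!}\left(\frac{2\delta\,t^2}{\pi m}\right)^{\delta/2}.$$

We know of no earlier bound on $S(m,k)$ that goes beyond counting misclassifications. Haussler's packing bound [Hau95] also involves a power of $m/k$, but using it in (2) enlarges the radius of the Hamming ball. Cover's formula has been extended to noisy labels for Gaussian examples and $k=1$ [Kuc24].

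The closest relative of Theorem 1.3 is Beck's theorem [Bec83]: a random signed sum of $m$ vectors from the Euclidean unit ball of $\mathbb R^\delta$ has length at most $\sqrt\delta$ with probability $\Omega(m^{-\delta/2})$. In our problem no norm is given, and the sum has to be cancelled exactly by the examples themselves.

## 2. The Separable Labelings and a Random Set of Outliers

We prove Theorem 1.2, starting with the lower bound. Let $s=\lfloor m/(4nk)\rfloor$. On each coordinate axis put $s$ examples, at positions $\delta,\delta^2,\dots,\delta^s$, and put all other examples at the origin. Choose $j_1,\dots,j_n\in\{1,\dots,s+1\}$. On the $l$th axis, label an example negative exactly when its position is at least $\delta^{j_l}$. At the origin, label fewer than $k$ examples negative.

Consider $f(\boldsymbol x)=1-2\sum_l\delta^{-j_l}x^{(l)}$, where $x^{(l)}$ is the $l$th coordinate. Its hinge loss is at most $2(k-1)$ at the origin and less than $2/n$ on each axis. So all these labelings are $k$-separable. A random set of $r<k$ examples avoids the $ns$ examples on the axes with probability at least $3/4$. Therefore

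$$S(m,k)\ \ge\ (s+1)^nB(m-ns,k)\ \ge\ \tfrac34\,\big(m/(4nk)\big)^nB(m,k).$$

The upper bound rests on the following idea. We view a $k$-separable labeling as a 1-separable labeling with a set of outliers, and we choose this set at random. If the values of $f$ are not concentrated near $\pm1$, random outliers are very likely to make the hinge loss too large. On the other hand, few labelings come from functions whose values are so concentrated.

### Templates

A *template* is a triple $(\sigma,f,\mu)$, where $\sigma$ is a 1-separable labeling, $f$ is affine, $0<\mu\le1$, and $\sigma_i=\mathrm{sign}\,f_i$ whenever $|f_i|>1-\mu$. Let $v_i$ be the number $(|f_i|-1)/\mu$ truncated to $[-1,1]$. The *spread* of the template is $\sum_i|v_i|$. The two possible labels of the $i$th example have the *costs*

$$\ell_i(\sigma_i)=v_i^-,\qquad \ell_i(-\sigma_i)=2+v_i .$$

If $|f_i|\le1-\mu$, both costs are 1. Thus the costs depend only on $f_i$ and $\mu$. The template *accepts* $y$ if $\mathrm{dist}(y,\sigma)<k$ and $\sum_i\ell_i(y_i)<2k$.

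**Lemma 2.1.** Every $k$-separable labeling is accepted by some template.

**Proof.** Take $f$ with hinge loss less than $2k$. Let $\Lambda$ be the set of $\lambda\in(-1,1)$ that differ from every $f_i$ and satisfy $\mathrm{err}(\lambda)<k$. It is nonempty by (1). Put $c=\inf_{\lambda\in\Lambda}|\lambda|$ and $\mu=1-c$. Choose $\lambda\in\Lambda$ such that no $|f_i|$ lies in $(c,|\lambda|]$, and let $\sigma_i=\mathrm{sign}(f_i-\lambda)$. This gives a template with $\mathrm{dist}(y,\sigma)<k$.

We have $\mathrm{err}\ge k$ almost everywhere on $(-c,c)$. Subtracting (1) from the hinge loss gives

$$\sum_i\Big((1-y_if_i)^+-\min\{2c,(c-y_if_i)^+\}\Big)<2k\mu .$$

The $i$th term is $\mu v_i^-$ if $y_if_i>c$. It is $\mu$ if $|f_i|\le c$, and it is $2\mu+|f_i|-1\ge\mu(2+v_i)$ if $y_if_i<-c$. In each case it is at least $\mu\,\ell_i(y_i)$. □

For a template and an arbitrary labeling $\tau$, define $w_i=\min\{1,|\tau_if_i-1|/\mu\}$. Then

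$$w_i=|v_i|\ \text{ if }\tau_i=\sigma_i,\qquad w_i=1\ \text{ if }\tau_i\ne\sigma_i.\tag{3}$$

Indeed, if $\tau_if_i>1-\mu$, then $\tau_i=\sigma_i$ and $\tau_if_i=|f_i|$. Otherwise $w_i=1$, and $\tau_i=\sigma_i$ forces $v_i=-1$.

### The Number of Templates with Small Spread

We peel the examples into layers. Peeling of this kind appears in [AHY08], and a related bound on large coordinates appears in [CWW19].

**Lemma 2.2.** Let $W\subseteq\mathbb R^m$ be a subspace of dimension at most $d$, where $d\ge1$. The indices can be split into layers $A_1,A_2,\dots$ of size at most $d$ such that $|u_i|\le\sum_{j\in A_l}|u_j|$ whenever $u\in W$ and $i$ lies in $A_l$ or a later layer.

**Proof.** Regard the coordinates as vectors in the dual space of $W$. Among those not yet used, choose a basis of their span with maximum volume, and make it the next layer. By Cramer's rule, every unused vector has coefficients in $[-1,1]$ with respect to this basis. If all unused vectors are zero, take any one of them as the next layer. □

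Given $\tau$, apply the lemma to the space of vectors $(\tau_if_i-\alpha)_i$ with $f$ affine and $\alpha\in\mathbb R$. Its dimension is at most $\delta+1$. List the indices layer by layer, and let $\mathrm{rk}_\tau(i)$ be the position of $i$. There are at least $\mathrm{rk}_\tau(i)/(\delta+1)$ layers up to and including that of $i$, and each contributes at least $w_i$ to $\sum_jw_j$. By (3), every template therefore satisfies

$$w_i\ \le\ \frac{(\delta+1)\big(\text{spread}+\mathrm{dist}(\sigma,\tau)\big)}{\mathrm{rk}_\tau(i)}.\tag{4}$$

**Lemma 2.3.** Let $h\ge1$ and $0<H\le h$. There are $O((h/H)^n)$ pairs $(\tau,J)$, each consisting of a labeling and a set of at most $H$ indices, with the following property. For every template of spread at most $h$, there is a pair such that $\sigma$ agrees with $\tau$ outside $J$.

**Proof.** By (3) with $\tau=\sigma$, such a template satisfies

$$\sum_i\min\{1,|f_i-\sigma_i|\}\le h.\tag{5}$$

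Apply Lemma 2.2 to the space of vectors $(f_i)_i$, and let $T$ be the union of the first $\lfloor h\rfloor+1$ layers, or of all layers if there are fewer. Then $|T|\le2\delta h$. At most $h$ indices have $|f_i|\ge2$. Hence, if some index lies outside $T$, one of these layers has no such index, and $|f_i|\le2\delta$ for all $i\notin T$.

A ball of radius $2\delta$ in a normed space of dimension at most $\delta$ is covered by $O(1)$ sets of diameter 1. So the templates fall into $O(1)$ groups, within each of which $|f_i-f_i'|\le1$ for all $i\notin T$. If two members of a group have $\sigma_i\neq\sigma_i'$ at such an index, then $|f_i-\sigma_i|+|f_i'-\sigma_i'|\ge1$. By (5), $\mathrm{dist}(\sigma,\sigma')\le(2\delta+2)h$.

Fix a group, and let $\bar\sigma$ be the labeling of one of its members. By (3) and (4) with $\tau=\bar\sigma$, every $\sigma$ in the group agrees with $\bar\sigma$ at all indices of rank greater than $(\delta+1)(2\delta+3)h$. It remains to describe $\sigma$ on the other $N=O(h)$ indices.

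If $H<1$, we list the $O(N^n)$ possibilities allowed by Cover's theorem, with $J=\emptyset$. If $H\ge N$, one pair suffices. Otherwise we use the cutting lemma [CF90]: given at most $N$ hyperplanes, $\mathbb R^n$ can be divided into $O((N/H)^n)$ possibly unbounded simplices, the interior of each meeting at most $H$ hyperplanes.

After perturbing and scaling a separator of $\sigma$, we have $\sigma_i=\mathrm{sign}(\boldsymbol\xi\cdot\boldsymbol x_i+\theta)$ with $\theta=\pm1$ and $\boldsymbol\xi$ generic. For each $\theta$, apply the cutting lemma to the hyperplanes $\{\boldsymbol\xi:\boldsymbol\xi\cdot\boldsymbol x_i+\theta=0\}$ of the $N$ indices. Each simplex determines all but at most $H$ of the signs, and so gives one pair. □

### Sums over a Random Subset

The *pseudodimension* of a family $\mathcal C\subseteq\mathbb R^m$ is the largest size of an index set $I$ that admits thresholds $\theta_i$ for which the sets $\{i\in I:c_i>\theta_i\}$, $c\in\mathcal C$, include all subsets of $I$.

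Suppose that $\mathcal C$ has pseudodimension $O(1)$ and that $|c_i|\le F_i\le1$ for all $c\in\mathcal C$. The chaining inequality [Pol90, Sections 3 and 4] states that, for independent random signs $\varepsilon_i$, every index set $A$, and every $s\ge1$,

$$\Big\|\sup_{c\in\mathcal C}\Big|\sum_{i\in A}\varepsilon_ic_i\Big|\,\Big\|_{L^s}=O\Big(\sqrt s\,\Big(\sum_{i\in A}F_i^2\Big)^{1/2}\Big).\tag{6}$$

We need a version for subsets of a prescribed size.

**Lemma 2.4.** Let $E$ be a uniformly random set of $r$ indices. Put $q=r/m$, $\Phi=\sum_iF_i^2$, and

$$Z=\sup_{c\in\mathcal C}\Big|\sum_{i\in E}c_i-q\sum_ic_i\Big|.$$

Then (a) $\Pr[Z>z]=O\big(\exp(-\Omega(z^2/\Phi))\big)$, and (b) $\mathbb E[Z^{2s}]=O\big((1+q\Phi)^s\big)$ for $s=2n+2$.

**Proof.** We may assume $0<r<m$. Order the indices at random. Let $E$ be the first $r$ of them and $A$ the first $N$, where $N$ is an independent binomial variable with parameters $m$ and $q$. Then $A$ contains each index independently with probability $q$.

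Let $\eta=\mathbb E[(N-r)^+]=\mathbb E[(r-N)^+]$. Given $E$, an index lies in $A$ with probability $1-\eta/r$ if it is in $E$, and with probability $\eta/(m-r)$ otherwise. Hence

$$\mathbb E[\mathbf 1_A-q\mid E]=\alpha\,(\mathbf 1_E-q),\qquad\alpha=1-\frac{\eta}{mq(1-q)} .$$

Since $\eta\le\frac12\sqrt{mq(1-q)}$ and $mq(1-q)\ge\frac12$, we have $\alpha>\frac14$. Jensen's inequality, symmetrization, and (6) now give, for all $s\ge1$,

$$\|Z\|_{L^{2s}}=O\big(\sqrt s\,\|X\|_{L^s}^{1/2}\big),\qquad X=\sum_{i\in A}F_i^2 .$$

The bound $X\le\Phi$ yields subgaussian moments, and hence (a). Also, $X$ is a sum of independent $[0,1]$-valued variables and has mean $q\Phi$. So $\mathbb E[X^s]\le(q\Phi+s)^s$ for integer $s$, which yields (b). □

### The Upper Bound

Put $p=k/m$ and $b=1-2p$. If $b^2m\le1$, then $B(m,k)=\Omega(2^m)$ by the central limit theorem, and there is nothing to prove. So assume $b^2m>1$, and let $H=1/(4b^2)\le m/4$.

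For each $k$-separable $y$, fix a template accepting it. Let $h$ be the first number in the sequence $b^{-2},2b^{-2},4b^{-2},\dots$ that is at least its spread. We *charge* $y$ to $h$ and to a pair $(\tau,J)$ that Lemma 2.3 provides for this template. For each $h$ there are $O((b^2h)^n)$ pairs.

Fix $h$, a pair $(\tau,J)$, and an integer $r$. Put $q=r/m$ and $j=|r-k|$. We identify a labeling at distance $r$ from $\tau$ with the set $E$ on which it differs from $\tau$. Let $P$ be the fraction of these $\binom mr$ labelings that are charged to $h$ and $(\tau,J)$. We give two estimates of $P$.

*First estimate.* Suppose that $r\ge k$. For a charged labeling, let $D\subseteq J$ be the set on which $\sigma$ and $\tau$ differ. Then

$$k>\mathrm{dist}(y,\sigma)=r+|D|-2|D\cap E|.$$

This is impossible if $b>1/2$, since $J$ is then empty. In general, $2q-1\le2j/m$ and $|D|\le m/4$, so the inequality implies $|D\cap E|-q|D|>j/4$.

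The indicator vectors of the possible sets $D$ have pseudodimension at most $\delta$ and are bounded by $\mathbf 1_J$. So Lemma 2.4 (a) applies with $\Phi\le H$. For all $r$ we obtain $P=O(\phi(r)^2)$, where, for a constant $\gamma>0$,

$$\phi(r)=\begin{cases}1&\text{if } r<k,\\ \exp(-\gamma b^2j^2)&\text{if } r\ge k\text{ and }b\le1/2,\\ 0&\text{if } r\ge k\text{ and }b>1/2.\end{cases}$$

*Second estimate.* Suppose that $pb^2h\ge32(1+bj)$ and $P>0$. Then $h$ is not the first number of its sequence, so the charged templates have spread greater than $h/2$. In particular $h<2m$, and $j\le pbh/32\le pbm/16$. It follows that $p/2\le q\le2p$ and $1-2q\ge b/2$.

Put $c_i=\ell_i(-\tau_i)-\ell_i(\tau_i)-2$. Acceptance gives

$$\sum_i\ell_i(\tau_i)+\sum_{i\in E}c_i\ =\ \sum_i\ell_i(y_i)-2r\ <\ 2j\ \le\ pbh/16.\tag{7}$$

On the other hand, the definition of the costs gives

$$\ell_i(\tau_i)+qc_i=\begin{cases}(1-2q)v_i^-+qv_i^+&\text{if }\tau_i=\sigma_i,\\ (1-2q)(2-v_i^-)+(1-q)v_i^+&\text{if }\tau_i\ne\sigma_i.\end{cases}$$

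Both expressions are at least $q(1-2q)|v_i|$. Their sum over $i$ is therefore at least $pbh/8$. Comparing with (7), we get

$$\Big|\sum_{i\in E}c_i-q\sum_ic_i\Big|\ \ge\ pbh/16.\tag{8}$$

Let $\mathcal C$ consist of the vectors $c/5$ from all templates of spread at most $h$ whose $\sigma$ agrees with $\tau$ outside $J$. This family does not depend on $E$. We have $|c_i|\le2|v_i|$ if $\tau_i=\sigma_i$, and $|c_i|\le5$ always. By (3) and (4), we may take

$$F_i=\min\{1,\ 2(\delta+1)h/\mathrm{rk}_\tau(i)\},\qquad\text{so that }\ \Phi=O(h).$$

Moreover, $\mu c_i$ is a piecewise affine function of $(f_i,\mu)$ with $O(1)$ polygonal pieces. Each condition $c_i>\theta_i$ is thus decided by $O(1)$ linear inequalities in $(f,\mu)\in\mathbb R^{\delta+1}$. Any $N$ such conditions have $O(N^{\delta+1})$ joint outcomes, so $\mathcal C$ has pseudodimension $O(1)$.

Since $ph\ge1$, Lemma 2.4 (b), Markov's inequality, and (8) give

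$$P=O\big((pb^2h)^{-2n-2}\big).$$

*Summation.* When the second estimate applies, we take its geometric mean with the first and get $P=O(\phi(r)(pb^2h)^{-n-1})$. For smaller $h$ we use $P=O(\phi(r))$. Multiply by the number $O((b^2h)^n)$ of pairs, and sum the two geometric series in $h$. This gives

$$S(m,k)=O\Big(p^{-n}\sum_r\binom mr\,(1+b|r-k|)^n\,\phi(r)\Big).\tag{9}$$

For $r<k$ we have $\binom m{r-1}/\binom mr\le(1-b)/(1+b)\le\exp(-b)$. For $b\le1/2$ and $r\ge k$ we have $\binom mr\le4\exp(4b(r-k))\binom m{k-1}$. Hence the sum in (9) is $O\big(\binom m{k-1}/b\big)$.

It remains to check that $\binom m{k-1}/b=O(B(m,k))$. This is clear if $b\ge1/8$. Otherwise, since $1/b\le bm$, every $r$ with $k-1/b\le r<k$ satisfies $\binom m{r-1}/\binom mr\ge(1-3b)/(1+5b)$. So the largest $\lfloor1/b\rfloor$ terms of $B(m,k)$ are all $\Omega\big(\binom m{k-1}\big)$. This proves Theorem 1.2. □

## 3. The Nonseparable Labelings and a Volume Estimate

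We now prove Theorem 1.3. Labels are chosen independently and uniformly. By Lemma 1.1, a labeling is nonseparable exactly when $L(y)\ge m-t$.

For the upper bounds, place all examples at the $\delta$ vertices of a simplex, and let $Y_l$ be the sum of the labels at the $l$th vertex. The $\delta$ corresponding vectors $\boldsymbol a_i$ are linearly independent. So (Q1) splits by vertices, and

$$L(y)=m-\sum_l|Y_l|.$$

If $t<n$, put one example at each of $t+1$ vertices and the rest at another vertex. Then $\sum_l|Y_l|>t$ always, which proves (a).

For $t\ge n$, distribute the examples as evenly as possible. Each value of $(Y_l)_l$ has probability at most $(1+O(1/m))(2\delta/(\pi m))^{\delta/2}$. The parity of each $Y_l$ is fixed, so $t^\delta/\delta!+O(t^{\delta-1})$ vectors of the right parities satisfy $\sum_l|Y_l|\le t$. This gives the upper bounds in (b) and (c).

For the lower bounds, we set aside a small *reserve* $T$ of examples. All other examples receive $s_i=1$ in (Q1), and the reserve has to cancel their signed sum. Define

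$$\boldsymbol Y=\sum_{i\notin T}y_i\boldsymbol a_i,\qquad K=\mathrm{conv}\{\pm\boldsymbol a_i:i\notin T\}.$$

At least $\delta$ examples will lie outside $T$, so $K$ is full-dimensional by general position.

### Choosing the Reserve

We take for $T$ the robust kernel of [AHY08]. With random labels, it cancels nearly all of $uK$ while giving up mass at most $u$.

**Lemma 3.1.** For $0<\epsilon<1$, there are $C$ and $u_0$, depending on $\epsilon$ and $n$, such that the following holds for every integer $u$ with $u_0\le u\le\sqrt m$. There is a set $T$ with $|T|\le Cu\le m-\delta$ such that, with probability at least $1-\epsilon$ over the labels in $T$,

$$(1-\epsilon)^2uK\ \subseteq\ \Big\{\sum_{i\in T}s_iy_i\boldsymbol a_i:\ 0\le s_i\le1,\ \sum_{i\in T}s_i\ge|T|-u\Big\}.\tag{10}$$

**Proof.** The symmetric convex hull of the vectors not yet in $T$ is the unit ball of a norm. Choose among these vectors an $\epsilon$-net in that norm, of size at most $(3/\epsilon)^\delta$, and move it to $T$. Do this $2u$ times. The size bounds hold with $C=2(3/\epsilon)^\delta$ and large $u_0$, because $m\ge u^2$.

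For affine $f$, put $M=\max_{i\notin T}|f_i|$. Each net contains an index with $|f_i|\ge(1-\epsilon)M$, so $T$ contains at least $2u$ such indices.

Halfspaces cut $O(|T|^n)$ subsets from $T$. By Hoeffding's inequality, for large $u_0$, the label sums of all these subsets are at most $\epsilon u/2$ in absolute value with probability at least $1-\epsilon$. Assume that this happens. For $\lambda>0$, let $N_+(\lambda)$ and $N_-(\lambda)$ count the $i\in T$ with $y_if_i>\lambda$ and $y_if_i<-\lambda$ respectively. Then

$$N_+(\lambda)-N_-(\lambda)=\sum_{i\in T:\,f_i>\lambda}y_i-\sum_{i\in T:\,f_i<-\lambda}y_i\ \le\ \epsilon u .$$

For $\lambda<(1-\epsilon)M$ we also have $N_+(\lambda)+N_-(\lambda)\ge2u$, and hence $N_-(\lambda)\ge(1-\epsilon)u$.

Let $\theta$ be the positive part of the $u$th largest value of $y_if_i$ on $T$. Among the $u$ largest values, set $s_i=0$ for those that are positive. Set $s_i=1$ elsewhere. Then

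$$\begin{aligned}\sum_{i\in T}s_iy_if_i&=\sum_{i\in T}\min\{y_if_i,\theta\}-u\theta\\ &=\int_0^\theta(N_+-N_-)\,d\lambda-\int_\theta^\infty N_-\,d\lambda-u\theta\\ &\le\epsilon u\theta-(1-\epsilon)u\big((1-\epsilon)M-\theta\big)-u\theta\ =\ -(1-\epsilon)^2uM .\end{aligned}$$

So the minimum of any linear functional over the right side of (10) is at most its minimum over the left side. Both sets are compact and convex, and (10) follows. □

### Comparison with a Gaussian Sum

Let $\boldsymbol G=\sum_{i\notin T}g_i\boldsymbol a_i$ with independent standard normal $g_i$. The probabilities of interest tend to zero, so we need a comparison with small *relative* error. We use Esseen's smoothing method [Ess66].

**Lemma 3.2.** For every $\epsilon>0$, there is $R_0$, depending only on $\epsilon$ and $n$, such that for $R\ge R_0$,

$$\Pr[\boldsymbol Y\in RK]\ \ge\ (1-\epsilon)\Pr[\boldsymbol G\in RK].$$

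**Proof.** By John's theorem, choose coordinates in which $K$ lies between the balls of radii $\delta^{-1/2}$ and 1. After a rotation, the covariance of $\boldsymbol G$ is diagonal, with entries $\beta_l^2$. Put $\Pi=\prod_l\min\{1,R/\beta_l\}$. Then $\Pr[\boldsymbol G\in RK]=\Omega(\Pi)$, and $\boldsymbol G$ lies in any given ball of radius $2R$ with probability $O(\Pi)$.

Let $\boldsymbol Z$ be an independent random vector, with a fixed distribution whose characteristic function vanishes outside the unit ball. A product of suitably scaled Fejér densities will do. Put $\omega=R^{(\delta+1)/(\delta+2)}\ge1$.

For $|z|\le1$ we have $\exp(-z^2/2-z^4)\le\cos z\le\exp(-z^2/2)$. Hence, for $\|\boldsymbol\xi\|\le1/\omega$, the characteristic functions of $\boldsymbol Y$ and $\boldsymbol G$ differ by at most $\omega^{-2}V\exp(-V/2)$, where $V=\sum_l\beta_l^2\xi_l^2$. By Fourier inversion, the densities of $\boldsymbol Y+\omega\boldsymbol Z$ and $\boldsymbol G+\omega\boldsymbol Z$ differ by $O(\omega^{-2}\prod_l\min\{1/\omega,1/\beta_l\})$. So their probabilities of lying in a given subset of a ball of radius $2R$ differ by

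$$O\big(\omega^{-2}(R/\omega)^\delta\,\Pi\big)=O(\Pi/R).\tag{11}$$

Fix $0<\eta<1/2$, and let $\alpha=\Pr[\omega\boldsymbol Z\notin\eta RK]$. This tends to zero as $R\to\infty$, uniformly in the examples. For every $\boldsymbol z$, (11) gives

$$(1-\alpha)\Pr[\boldsymbol Y\in\boldsymbol z+RK]\ \le\ \Pr[\boldsymbol Y+\omega\boldsymbol Z\in\boldsymbol z+2RK]=O(\Pi).$$

Conditioning on $\boldsymbol Z$, we obtain

$$\begin{aligned}\Pr[\boldsymbol Y+\omega\boldsymbol Z\in(1-\eta)RK]&\le\Pr[\boldsymbol Y\in RK]+O(\alpha\Pi),\\ \Pr[\boldsymbol G+\omega\boldsymbol Z\in(1-\eta)RK]&\ge(1-\alpha)\Pr[\boldsymbol G\in(1-2\eta)RK]\\ &\ge(1-\alpha)(1-2\eta)^\delta\Pr[\boldsymbol G\in RK].\end{aligned}$$

The two left sides differ by $O(\Pi/R)$. Taking $\eta$ small and then $R$ large proves the lemma. □

### The Volume of $K$

Barthe's reverse Brascamp–Lieb inequality [Bar98] states the following. Suppose that unit vectors $\boldsymbol e_i$ and weights $c_i>0$ satisfy $\sum_ic_i\boldsymbol e_i\boldsymbol e_i^{\sf T}=I$. If nonnegative integrable functions satisfy $\Psi(\sum_ic_i\theta_i\boldsymbol e_i)\ge\prod_i\psi_i(\theta_i)^{c_i}$ for all real $\theta_i$, then $\int\Psi\ge\prod_i(\int\psi_i)^{c_i}$.

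The volume bound in the next proof is a known consequence for projections of cross-polytopes. We include its short derivation.

**Lemma 3.3.** For all $R>0$,

$$\Pr[\boldsymbol G\in RK]\ \ge\ \frac1{\delta!}\left(\frac{2\delta R^2}{\pi m}\right)^{\delta/2}\exp\big(-O(R^2/m)\big).$$

**Proof.** Choose coordinates with $\sum_{i\notin T}\boldsymbol a_i\boldsymbol a_i^{\sf T}=I$, so that $\boldsymbol G$ is standard normal. Put $c_i=\|\boldsymbol a_i\|^2$ and $\boldsymbol e_i=\boldsymbol a_i/\sqrt{c_i}$. There are at most $m$ weights, and their sum is $\delta$.

Let $\|\cdot\|_K$ be the norm with unit ball $K$. By the triangle inequality, Barthe's inequality applies to $\Psi=\exp(-\|\cdot\|_K)$ and $\psi_i(\theta)=\exp(-|\theta|/\sqrt{c_i})$. With the convexity of $c\ln c$, it gives

$$\delta!\,\mathrm{vol}(K)=\int\Psi\ \ge\ \prod_i(2\sqrt{c_i})^{c_i}\ \ge\ 2^\delta(\delta/m)^{\delta/2}.$$

Thus $K'=\sqrt m\,K$ has volume at least $V_0=2^\delta\delta^{\delta/2}/\delta!$. It also contains the unit ball, since $\max_{i\notin T}|\boldsymbol\xi\cdot\boldsymbol a_i|\ge\|\boldsymbol\xi\|/\sqrt m$ for every $\boldsymbol\xi$.

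Choose a constant $C_0\ge1$ such that a cone of height $C_0$ over a unit $(\delta-1)$-dimensional ball has volume at least $V_0$. Either $K'$ lies in the ball of radius $C_0$, or its intersection with that ball contains such a cone. In both cases the intersection has volume at least $V_0$. Scale it by $R/\sqrt m$. On the scaled set the Gaussian density is at least $(2\pi)^{-\delta/2}\exp(-C_0^2R^2/(2m))$, which proves the bound. □

### The Lower Bounds

Fix $\epsilon$, and enlarge $u_0$ so that $(1-\epsilon)^2u_0\ge R_0$. If (10) holds and $\boldsymbol Y\in(1-\epsilon)^2uK$, then the reserve cancels $\boldsymbol Y$, and $L(y)\ge m-u$. These two events are independent. So for integers $u_0\le u\le\sqrt m$, the three lemmas give

$$\Pr[L(y)\ge m-u]\ \ge\ \frac{(1-\epsilon)^{2\delta+2}}{\delta!}\left(\frac{2\delta u^2}{\pi m}\right)^{\delta/2}\exp\big(-O(u^2/m)\big).\tag{12}$$

Taking $u=t$ and $\epsilon$ arbitrarily small proves (c). For (b), fix $\epsilon=1/2$. If $t\ge u_0$ and $m\ge u_0^2$, then (12) with $u=\min\{t,\lfloor\sqrt m\rfloor\}$ gives the claim.

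Next suppose that $n\le t<u_0$ and $m\ge u_0^2$. Here we prescribe the labels of a reserve of constant size, a device used for signed sums in [HPS25]. Take the reserve $T$ for $u=u_0$. By Lemmas 3.2 and 3.3, we have $\boldsymbol Y\in(u_0/4)K$ with probability $\Omega(m^{-\delta/2})$. Since (10) holds for at least one labeling of $T$, the polytope

$$\Big\{z\in[-1,1]^T:\ \sum_{i\in T}z_i\boldsymbol a_i=-\boldsymbol Y\Big\}$$

is then nonempty. Choose a vertex $z$. At most $\delta$ of its coordinates lie strictly between $-1$ and $1$. With conditional probability at least $2^{-|T|}=\Omega(1)$, the labels in $T$ satisfy $y_iz_i\ge0$.

In that case, put $s_i=|z_i|$ on $T$ and $s_i=1$ elsewhere. This is feasible for (Q1). At least $m-\delta\ge2k-1$ examples have $s_i=1$, and so one class contains $k$ of them. The two classes have equal mass, so $L(y)\ge2k$. Hence $\rho(m,k)=\Omega(m^{-\delta/2})$, as required.

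Finally, if $m<u_0^2$, the same vertex argument with $T=\{1,\dots,m\}$ and $\boldsymbol Y=0$ gives one nonseparable labeling. This is a constant fraction of all labelings. Theorem 1.3 is proved. □

**Remark.** We have not determined how the constants in Theorem 1.2 and Theorem 1.3 (b) depend on $n$. Also, when $t/\sqrt m$ tends to a positive limit $c$, we obtain only the order of $\rho(m,k)$. The simplex gives the asymptotic upper bound $\Pr[\,|g_1|+\dots+|g_\delta|\le c\sqrt\delta\,]$ there, and we do not know whether it is always the minimum.

## References

[AHY08] P.K. Agarwal, S. Har-Peled, and H. Yu, Robust shape fitting via peeling and grating coresets, *Discrete Comput. Geom.* 39, 38–58, 2008.

[BDW01] J. Balcázar, Y. Dai, and O. Watanabe, An application of a random sampling technique to primal-form maximal-margin classifiers, Technical Report TR-C149, Tokyo Institute of Technology. See also *Proc. ALT 2001*, LNAI 2225, 119–134.

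[Bar98] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, *Invent. Math.* 134, 335–361, 1998.

[Bec83] J. Beck, On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums, *European J. Combin.* 4, 1–10, 1983.

[BB00] K.P. Bennett and E.J. Bredensteiner, Duality and geometry in SVM classifiers, in *Proc. ICML 2000*, 57–64.

[BE01] M. Bern and D. Eppstein, Optimization over zonotopes and training support vector machines, arXiv:cs/0105017, 2001.

[CF90] B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10, 229–249, 1990.

[CWW19] K.L. Clarkson, R. Wang, and D.P. Woodruff, Dimensionality reduction for Tukey regression, arXiv:1905.05376, 2019.

[Cov65] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electronic Computers* 14, 326–334, 1965.

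[Ess66] C.G. Esseen, On the Kolmogorov–Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete* 5, 210–216, 1966.

[Hau95] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69, 217–232, 1995.

[HPS25] L. Hollom, J. Portier, and V. Souza, Double-jump phase transition for the reverse Littlewood–Offord problem, arXiv:2503.24202, 2025.

[Kuc24] F. Kuchelmeister, On the probability of linear separability through intrinsic volumes, arXiv:2404.12889, 2024.

[Pol90] D. Pollard, *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, 1990.

[Tal94] M. Talagrand, Sharper bounds for Gaussian and empirical processes, *Ann. Probab.* 22, 28–76, 1994.
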